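# Online Generation Scheduling for Networked Microgrids with Line Limits and Co-Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

For a single microgrid with identical fast-responding generators, the online algorithm CHASE of Lu, Tu, Chau, Chen and Lin costs at most three times the offline optimum. We study what can be guaranteed when microgrids share power over lines of limited capacity. Throughout, generators are fast-responding and lines follow the lossless transport model, which covers radial networks and meshed networks with controllable lines.

For identical generators, we show that topology governs the problem. Let $d$ be the treedepth of the network between generator buses. In the worst case over cost parameters, no deterministic algorithm has a competitive ratio below $d+1$. If the generator buses can each cover their own demand and fill their own lines, a network version of CHASE achieves $2d+1$.

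Our main result is that a small margin on the lines removes the dependence on topology. Suppose the online algorithm may load each line to $1+\varepsilon$ times the rating available to the offline optimum. Then, for **every** network and **every** fleet of $N$ heterogeneous generators, a randomized algorithm is $O(\varepsilon^{-1}\log^2N)$-competitive against an oblivious adversary. The ratio does not depend on the horizon, prices, ratings or number of buses. We also show that a factor $\Omega(\log N)$ and a polynomial dependence on $1/\varepsilon$ are unavoidable, and that no such guarantee holds with uncontrolled loop flows.

## 1 Introduction

A microgrid serves its electricity and heat demand from renewable sources, local combined heat and power (CHP) generators, and external supplies. Starting a generator is expensive, and local wind is hard to forecast. Lu et al. [15] showed that good scheduling is nevertheless possible without any forecast. Their algorithm CHASE slices the demand into layers, assigns one layer to each generator, and achieves a competitive ratio of at most 3 for any number of identical generators.

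This guarantee relies on every generator being able to serve every load. The same is true of its later refinements [13, 16]. The assumption fails when microgrids are tied together, or when one microgrid extends along a congested feeder. Two difficulties then arise.

*Location matters.* A generator helps only if an uncongested path leads from it to the load. Renewable surpluses can saturate lines in either direction, so the set of useful generators changes from slot to slot. Even identical generators are no longer interchangeable.

*Time scales differ.* Different sites own different machines. One may recover its startup cost in minutes and another in days. The decision to start the second must remain sound over the many congestion patterns that occur while it runs.

Known tools do not resolve these difficulties. The bounds of [1, 2] for heterogeneous fleets are linear in the number of machine types, with no network at all. General online covering methods [3, 11, 12] give bounds that grow with the number of constraints, and here new constraints arrive in every slot. We therefore ask whether generation in a network can be scheduled competitively without forecasts, and what the network costs.

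### 1.1 Our Contributions

All results concern fast-responding generators. Except for the last statement of item 4, they use the transport model of Sec. 2.

1. In Sec. 3.2 we give a deterministic algorithm for identical generators with competitive ratio $2d+1$, where $d$ is the treedepth defined in Sec. 3.1. It needs no extra line capacity, but it requires ample fleets at the buses that separate the network. The ratio is 3 for a single bus and 5 for a star with an ample hub. It is at most $2\log_2 n+3$ for a radial network of $n$ buses, each with an ample fleet.

2. In Sec. 3.3 we show that on every network, for any positive line ratings, the deterministic ratio is at least $d+1$ in the worst case over cost parameters. Item 1 is therefore optimal within a factor of two.

3. In Sec. 4.3 we prove our main theorem. With line headroom $\varepsilon\in(0,1]$, a randomized algorithm is $O(\varepsilon^{-1}\log^2N)$-competitive. The network is arbitrary. Generators may differ in location, capacity, heat recovery and all costs. There is no assumption on fleet sizes, and the algorithm gets no extra generation capacity.

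4. In Sec. 4.4 we prove randomized lower bounds of $\Omega(\log N)$ and $\widetilde\Omega(\sqrt{\min\{N,1/\varepsilon\}})$. Thus any fixed positive headroom reduces the best possible ratio from polynomial in $N$ to polylogarithmic. With uncontrolled loop flows, the bound $\widetilde\Omega(\sqrt N)$ persists even for $\varepsilon=1$.

## 2 Problem Formulation

| Notation | Definition |
|---|---|
| $G=(V,E)$, $\kappa_e$ | The network and the rating of line $e$ |
| $N$, $b(i)$, $L_i$ | The number of generators; the bus and capacity of generator $i$ |
| $\beta_i$, $c_{m,i}$, $c_{o,i}$ | Its startup cost, sunk cost per slot, and cost per unit of output |
| $\eta_i$, $c_g$ | Its heat recovery efficiency; the price of external heat |
| $a_v(t)$, $h_v(t)$, $p_v(t)$ | Net electricity demand, heat demand and grid price at bus $v$ |
| $y_i(t)$, $u_i(t)$ | On/off status and output of generator $i$ |
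| $q_v(t)$, $s_v(t)$, $f_e(t)$ | Purchased power, purchased heat and line flow |

*Table 1: Key notation.*

For $S\subseteq V$, let $\partial S$ be the set of lines with exactly one end in $S$. For a vector $x$ and an index set $A$, write $x(A)=\sum_{j\in A}x_j$. We say that generator $i$ is in $S$ if $b(i)\in S$. Thus $X\cap S$ denotes the generators of $X$ located in $S$.

### 2.1 Model

**Network.** The graph $G$ is connected and undirected, and all $\kappa_e>0$. Any lossless flow with $|f_e|\le\kappa_e$ is allowed. On a radial network this coincides with the linearized (DC) power flow model. On a meshed network it describes controllable lines. Voltage limits are not modeled.

**Demands and prices.** The inputs $a_v(t)\in\mathbb R$, $h_v(t)\ge0$ and $p_v(t)\in[0,P_{\max}]$ are arbitrary. A negative $a_v(t)$ is a renewable surplus. At a bus without a grid connection, $p_v(t)$ can be read as the cost of lost load.

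**Generators.** We have $L_i,\beta_i>0$ and $c_{m,i}\ge0$. There are no ramping limits or minimum on/off periods. Heat is used at the bus where it is produced. As in [15], we assume $c_{o,i}\ge\eta_ic_g\ge 0$.

### 2.2 Problem Definition

With $y_i(0)=0$, the problem is to minimize

$$\sum_{t=1}^T\Big\{\sum_v\big(p_v(t)q_v(t)+c_gs_v(t)\big)+\sum_i\big(c_{o,i}u_i(t)+c_{m,i}y_i(t)+\beta_i[y_i(t)-y_i(t-1)]^+\big)\Big\}.$$

In every slot we require $y_i\in\{0,1\}$, $0\le u_i\le L_iy_i$, $q_v,s_v\ge0$, $|f_e|\le\kappa_e$, and

$$\sum_{i:\,b(i)=v}u_i+q_v+(\text{net flow into }v)\ge a_v,\qquad \sum_{i:\,b(i)=v}\eta_iu_i+s_v\ge h_v\qquad(v\in V).$$

For one bus and identical generators, this is the problem fMCMP of [15]. Let OPT be the optimal value.

An online algorithm sees the input of slot $t$ and then decides slot $t$. It is *$R$-competitive* if its expected cost is at most $R\cdot\mathrm{OPT}$ on every input fixed in advance. No additive constant is allowed.

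An algorithm has *headroom* $\varepsilon$ if it may use flows with $|f_e|\le(1+\varepsilon)\kappa_e$. Equivalently, it respects the true ratings and is compared with an offline schedule that keeps a margin on each line.

### 2.3 Dispatch Cost

Fix a slot and a price level $\lambda\ge0$. Call generator $i$ *eligible* if $c_{o,i}\le\lambda$. Put $L_i^\lambda=L_i$ for eligible generators and $L^\lambda_i=0$ for the others. Define

$$V_\lambda=\{v:p_v>\lambda\},\qquad D(S)=a(S)-\kappa(\partial S).$$

The *shortfall* of a set $X$ of running generators is

$$\varphi_{t,\lambda}(X)=\max_{S\subseteq V_\lambda}\big[D(S)-L^\lambda(X\cap S)\big]\ \ge 0. \tag{1}$$

Let $\varphi^\varepsilon_{t,\lambda}$ be the same quantity with ratings $(1+\varepsilon)\kappa$. We omit the subscripts when they are clear.

**Lemma 1.** *Given $X$, every dispatch takes at least $\varphi_{t,\lambda}(X)$ units of power from sources priced above $\lambda$, and one dispatch attains this bound for all $\lambda$. Hence the minimum electricity cost of the slot is $\int_0^\infty\varphi_{t,\lambda}(X)\,d\lambda$. The same holds with headroom and $\varphi^\varepsilon$.*

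*Proof.* See Appendix A. ∎

For a schedule $Z=(Z(t))_t$ of running generators, let $\mathrm{Com}(Z)$ be its total startup and sunk cost. Let $\mathrm{El}(Z)=\sum_t\int_0^\infty\varphi_{t,\lambda}(Z(t))\,d\lambda$.

From now on, $Z$ denotes the schedule of an offline optimum, $u^*$ its outputs, and $\mathrm{Gas}^*$ its heat bill. By Lemma 1 and $\eta_ic_g\le c_{o,i}$,

$$\mathrm{Com}(Z)+\mathrm{El}(Z)\le\mathrm{OPT},\qquad c_g\sum_{t,v}h_v(t)\le \mathrm{Gas}^*+\sum_{t,i}c_{o,i}u_i^*(t)\le\mathrm{OPT}. \tag{2}$$

## 3 Homogeneous Generator Case

In this section all generators have the same parameters $L,\beta,c_m,c_o,\eta$, and there is no headroom. Bus $v$ has $N_v$ generators, and $K=\{v:N_v\ge1\}$.

### 3.1 Lifting the Demand

**Definition 1.** Let $H$ be the graph on $K$ in which two buses are adjacent if $G$ has a path between them with no interior bus in $K$. An *elimination tree* is a rooted tree on $K$ in which every edge of $H$ joins an ancestor and a descendant. Its *depth* is the largest number of buses on a root-to-leaf path. The minimum depth is the *treedepth* $\mathrm{td}(H)$.

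If every bus has generators, then $H=G$. A star has treedepth 2. A tree on $n$ buses has treedepth at most $\log_2n+1$, by repeatedly removing centroids.

Fix an elimination tree of depth $d$. A *load zone* is a component of $G-K$. The neighbors of a zone are pairwise adjacent in $H$, so they lie on one root path. Attach the zone as a child of its deepest neighbor.

The *nodes* of this extended tree are the generator buses and the zones. Every line lies inside a node or joins an ancestor and a descendant. Let $C_v$ be the set of buses in the subtree of node $v$, and put $N_v=0$ for zones.

For a given slot and level, define

$$\rho(A)=\max_{S\subseteq A\cap V_\lambda}D(S),\qquad r_v=\rho(C_v)-\sum_{v'\text{ child of }v}\rho(C_{v'}).$$

We call $r_v$ the *lifted demand*. Informally, each unit of demand is moved as far up the tree as the lines permit.

**Lemma 2.** *Let $\lambda\ge c_o$, and let $X$ be any set of generators, with $x_v$ of them at node $v$. Then $r_v\ge0$ for all nodes, $r_v\le[a_v+\kappa(\partial\{v\})]^+$ for $v\in K$, and*

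$$\sum_v\big[r_v-L\,|X\cap C_v|\big]^+\ \le\ \varphi(X)\ \le\ \sum_v\big[r_v-Lx_v\big]^+. \tag{3}$$

*Proof.* See Appendix B. ∎

The upper bound in (3) lets each bus treat $r_v$ as a private demand. The lower bound shows that this is not wasteful, provided each offline generator is counted once at each of its at most $d$ ancestors, including its own bus. The offline shortfall is counted only once in total.

### 3.2 The Online Algorithm CHASE$_{\rm net}$

Each generator runs the CHASE rule of [15] on one layer of the lifted demand. It weights its benefit by $d$ to balance the two counts above.

> **Algorithm 1: CHASE$_{\rm net}$, slot $t$.** Initially $\Delta(0)=-\beta$ for every generator.
>
> 1. Compute the lifted demands $r_v$ at all levels $\lambda\ge c_o$.
> 2. For the $k$-th generator at bus $v$, set
> $$g(t)=\int_{c_o}^\infty\min\{L,[r_v-(k-1)L]^+\}\,d\lambda,$$
> $$\Delta(t)=\min\{0,\max\{-\beta,\ \Delta(t-1)+d\cdot g(t)-c_m\}\}.$$
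> 3. Turn it on if $\Delta(t)=0$ and off if $\Delta(t)=-\beta$. Otherwise keep its status.
> 4. Dispatch the running generators at minimum cost.

The lifted demands change with $\lambda$ only at the prices $p_v(t)$, and each value of $\rho$ is a minimum cut computation.

Call a bus *ample* if $N_vL\ge a_v(t)+\kappa(\partial\{v\})$ for all $t$.

**Theorem 1.** *Suppose the generators are identical and every non-leaf bus of an elimination tree of depth $d$ is ample. Then CHASE$_{\rm net}$ is $(2d+1)$-competitive without headroom. If $c_m=0$, it is $(d+1)$-competitive.*

*Proof.* See Appendix B. ∎

**Remark.** Leaves may have fleets of any size. For a single bus there is thus no condition, and we recover the constant 3 of [15].

### 3.3 Lower Bound

**Theorem 2.** *Consider any network with identical generators. Let $d=\mathrm{td}(H)$, $\ell=\min\{L,\min_e\kappa_e\}$ and $\alpha=(c_o+c_m/\ell)/P_{\max}$. If $\alpha<1$ and $\beta>\ell P_{\max}$, then every deterministic algorithm without headroom has competitive ratio at least*

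$$\min\Big\{1+d(1-\alpha)\Big(1-\frac{\ell P_{\max}}\beta\Big),\ \frac1\alpha\Big\}.$$

*Proof.* See Appendix C. ∎

The bound tends to $d+1$ as $\alpha\to0$ and $\ell P_{\max}/\beta\to0$. The proof uses only demands $a_v\le\kappa(\partial\{v\})+\ell$ and works for fleets of any size. In particular, it applies to fleets large enough to be ample.

Theorem 1 is therefore tight within a factor of two on every network, and asymptotically tight when $c_m=0$.

## 4 Heterogeneous Generator Case

We now allow arbitrary generators and drop the ampleness condition. The adversary of Theorem 2 saturates a large cut and hides a small deficit behind it. We show that a little headroom defeats not only this adversary but every attempt to force a polynomial ratio.

Assume $N\ge2$ and $\varepsilon\in(0,1]$, and put

$$\chi=288\,\varepsilon^{-1}\ln N.$$

### 4.1 Fractional Supply

Fix a slot and a level. For a set $F$ of generators, let

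$$m_i=\varphi(F)-\varphi(F\cup\{i\})$$

be the useful capacity of generator $i$ given $F$. It lies in $[0,L_i^\lambda]$ and is zero for $i\in F$. Put $D_F(S)=D(S)-L^\lambda(F\cap S)$. For weights $w_i\ge0$, define the *fractional shortfall*

$$\psi(F,w)=\max_{S\subseteq V_\lambda}\Big[D_F(S)-\sum_{i\in S}w_im_i\Big]. \tag{4}$$

The next lemma shows that (4) is a valid relaxation. It is a cut-by-cut form of Wolsey's inequalities for submodular cover [18].

**Lemma 3.** *For all generator sets $F,Y$ and all $S\subseteq V_\lambda$, we have $\varphi(Y)\ge D_F(S)-m(Y\cap S)$.*

The supplies $w_im_i$ depend on the current demand. We will show that they can be trimmed to lie in a class that does not.

**Definition 2.** Given a set $I$ of generators with positive weights $w_i$, a vector $u\in\mathbb R^I_{\ge0}$ is *smooth* if, for all $i\in I$ and all $Q\subseteq V$ containing $b(i)$,

$$u_i\le w_iL_i\qquad\text{and}\qquad u_i\le4w_i\big(u(Q)+\kappa(\partial Q)\big).$$

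**Lemma 4.** *Let $I$ be the set of eligible generators outside $F$ with $w_i>0$. There is a smooth $u\in\mathbb R_{\ge0}^I$ with $D_F(S)-u(S)\le2\psi(F,w)$ for all $S\subseteq V_\lambda$.*

### 4.2 One Sample for All Demands

**Lemma 5.** *Let $I$ be a set of generators with weights $0<w_i<1/\chi$. Form $R\subseteq I$ by including each $i$ independently with probability $\chi w_i$. With probability at least $1-N^{-5}$,*

$$u(S)\le L(R\cap S)+\varepsilon\,\kappa(\partial S)\qquad\text{for every smooth }u\text{ and every }S\subseteq V. \tag{5}$$

Lemmas 3–5 are proved in Appendix D.

Event (5) does not involve demands or prices. Once it holds, the sampled generators and the headroom can replace the fractional supply under every congestion pattern. This is why our ratio does not grow with the number of slots or cuts.

### 4.3 The Online Algorithm LEASE

Let $W_i$ be the least of $1,2,4,\dots$ with $W_ic_{m,i}\ge\beta_i$, and let $B_i=\beta_i+W_ic_{m,i}$. If $c_{m,i}=0$, put $W_i=\infty$ and $B_i=\beta_i$.

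Starting at slot 1, cut time into consecutive blocks of $W_i$ slots, the *leases* of generator $i$. Running $i$ from any slot to the end of its lease costs at most $B_i$ in startup and sunk cost. Number the generators so that $W_1\ge\dots\ge W_N$.

Each generator keeps a score $\omega_i$ and a random threshold $\theta_i$. Its weight $w_i$ is 0 if $\omega_i<2/N$. Otherwise $w_i$ is the largest number of the form $2^k/N$, with $k$ an integer, that is at most $\omega_i$. We call $i$

- *active* if $w_i>0$,
- *sampled* if $\chi w_i\ge\theta_i$,
- *heavy* if $\chi w_i\ge1$.

In each slot, the values $p_v(t)$ and $c_{o,i}$ divide $[0,P_{\max})$ into *bands* on which $V_\lambda$ and the eligible set are constant.

> **Algorithm 2: LEASE, slot $t$.** The set $X$ is initially empty.
>
> 1. For each $i$ whose lease begins at $t$: set $\omega_i=1/N$, draw a fresh uniform $\theta_i\in(0,1]$, and remove $i$ from $X$.
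> 2. For each band, let $\mu$ be its width and repeat (a)–(e) until $\mu=0$.
>    - (a) For $j=0,\dots,N$, let $F_j$ consist of the heavy generators and the active generators with index above $j$. Let $\psi=\max_j\psi(F_j,w)$.
>    - (b) Add all sampled generators to $X$.
>    - (c) *Repair.* For $j=N,\dots,1$: if $j$ is active and $\varphi^\varepsilon(X)>2\psi$, add $j$ to $X$.
>    - (d) If $\psi=0$, set $\tau=\mu$. Otherwise let $F=F_j$ and $S$ attain $\psi$ in (4). Put $\nu_i=\min\{1,m_i/D_F(S)\}$ for $i\in S$, and $\nu_i=0$ for the other generators. Set
>    $$\tau=\min\Big\{\mu,\ \min_{i:\nu_i>0}\frac{B_i}{\psi\nu_i}\Big\},\qquad \omega_i\leftarrow\omega_i\Big(1+\frac{\tau\psi\nu_i}{B_i}\Big)\ \text{ for all } i.$$
>    - (e) Decrease $\mu$ by $\tau$.
> 3. Run exactly the generators in $X$, and dispatch at minimum cost with headroom $\varepsilon$.

**Theorem 3.** *For every network, every fleet of $N\ge2$ fast-responding generators and every $\varepsilon\in(0,1]$, LEASE with headroom $\varepsilon$ has competitive ratio at most*

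$$1+6(8\chi+10)\log_2(2N)=O(\varepsilon^{-1}\log^2N).$$

*It uses polynomially many maximum-flow computations and one linear program per slot.*

*Proof.* See Appendix D. ∎

**Remark.** The order of the repair step matters. A long lease may contain arbitrarily many short ones, so some sample of the short-lease generators is likely to fail during it. Step (c) starts all active short-lease generators before it considers a longer lease. Generator $j$ therefore pays only for sampling failures among generators $1,\dots,j$. Their weights change only polynomially many times during a lease of $j$.

### 4.4 Lower Bounds

Below, $\widetilde\Omega$ hides factors polylogarithmic in its argument.

**Theorem 4.** *Let $N\ge2$ and $\varepsilon\in[0,1]$. In each case below, there is a system with $N$ generators on which every randomized algorithm with headroom $\varepsilon$ has at least the stated competitive ratio.*

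- *(a) $1+\frac12\lfloor\log_2N\rfloor$, on a radial network with identical generators.*
- *(b) $\widetilde\Omega(\sqrt{\min\{N,1/\varepsilon\}})$, on a star.*
- *(c) $\widetilde\Omega(\sqrt N)$, on a meshed network, if online and offline flows must also satisfy the DC power flow equations.*

*Proof.* See Appendix E. Parts (b) and (c) are reductions from the set cover lower bound of Doron-Arad and Naor [7]. ∎

## 5 Related Work

CHASE, its layering, and the optimality of its ratio on one bus are due to Lu et al. [15]. Hajiesmaili et al. [13] add randomization and interval predictions. Menati et al. [16] improve the use of look-ahead and allow different capacities with common costs. None of these works has line limits.

The related problem of data center right-sizing was studied by Lin et al. [14]. For $k$ server types and a single pool of demand, Albers and Quedenfeld [1, 2] obtain ratio $2k+1$ for time-independent operating costs, and a deterministic lower bound of $2k$. In a restricted model they also obtain a randomized ratio of about $1.58k$.

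Even and Smorodinsky [8] proved that hitting connected subgraphs online has deterministic ratio equal to the vertex ranking number, which is the treedepth. This is the closest precedent for Sec. 3, and Theorem 2 realizes that hitting game with power flows. Their problem has no capacities, prices or shutdowns. Lemma 2 and the weighted CHASE rule supply these.

LEASE uses several known ideas: aligned leases as in Meyerson's parking permit problem [17], multiplicative updates with randomized rounding [3], truncated knapsack-cover coefficients [6], and repair after rounding [12]. The general guarantees of this approach depend on the number of constraints per variable [12], or on the horizon and numerical range for online submodular cover [11]. By [7], general online covering admits no ratio polylogarithmic in the number of variables alone.

The offline problem of choosing sources for one fixed demand vector was studied by Andreev et al. [4]. Hajiaghayi and Seddighin [10] use a slack of a similar kind in online network design, where edges are purchased.

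Lemma 5 is inspired by sampling according to connectivity in cut sparsification, for which Fung et al. [9] use an oversampling factor of $O(\log^2|V|)$. Our sampled edges all meet one root, and we need only a one-sided estimate. The tree packing theorem of Bang-Jensen, Frank and Jackson [5] then gives the factor $O(\varepsilon^{-1}\log N)$.

## 6 Conclusion

We have studied online scheduling of fast-responding generators in transport networks. For identical generators and ample fleets, treedepth determines the worst-case deterministic ratio within a factor of two. For arbitrary fleets on arbitrary networks, any fixed line headroom permits a randomized ratio of $O(\log^2N)$.

The results are theoretical, and we have not optimized the large constant in Theorem 3. Gaps remain between $\log N$ and $\log^2N$, and between roughly $\varepsilon^{-1/2}$ and $\varepsilon^{-1}$. Storage and slow-responding generators in networks are not covered.

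## References

[1] S. Albers and J. Quedenfeld. Algorithms for energy conservation in heterogeneous data centers. arXiv:2107.14672, 2021.

[2] S. Albers and J. Quedenfeld. Algorithms for right-sizing heterogeneous data centers. arXiv:2107.14692, 2021.

[3] N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, and J. Naor. The online set cover problem. *SIAM J. Computing*, 2009.

[4] K. Andreev, C. Garrod, D. Golovin, B. Maggs, and A. Meyerson. Simultaneous source location. *ACM Trans. Algorithms*, 2009.

[5] J. Bang-Jensen, A. Frank, and B. Jackson. Preserving and increasing local edge-connectivity in mixed graphs. *SIAM J. Discrete Math.*, 8(2):155–178, 1995.

[6] R. Carr, L. Fleischer, V. Leung, and C. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. In *Proc. SODA*, 2000.

[7] I. Doron-Arad and J. Naor. A tight $\widetilde\Omega(\sqrt m)$ information-theoretic lower bound for randomized online set cover. arXiv:2609.12183, 2026.

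[8] G. Even and S. Smorodinsky. Hitting sets online and unique-max coloring. arXiv:1207.2598, 2012.

[9] W. S. Fung, R. Hariharan, N. Harvey, and D. Panigrahi. A general framework for graph sparsification. In *Proc. STOC*, 2011.

[10] M. Hajiaghayi and S. Seddighin. Online survivable network design with arbitrarily small connectivity loss. arXiv:2611.16521, 2026.

[11] A. Gupta and R. Levin. The online submodular cover problem. In *Proc. SODA*, 2020.

[12] A. Gupta and V. Nagarajan. Approximating sparse covering integer programs online. arXiv:1205.0175, 2012.

[13] M. H. Hajiesmaili, C.-K. Chau, M. Chen, and L. Huang. Online microgrid energy generation scheduling revisited: The benefits of randomization and interval prediction. In *Proc. ACM e-Energy*, 2016.

[14] M. Lin, A. Wierman, L. Andrew, and E. Thereska. Dynamic right-sizing for power-proportional data centers. In *Proc. IEEE INFOCOM*, 2011.

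[15] L. Lu, J. Tu, C.-K. Chau, M. Chen, and X. Lin. Online energy generation scheduling for microgrids with intermittent energy sources and co-generation. In *Proc. ACM SIGMETRICS*, 2013. arXiv:1211.4473.

[16] A. Menati, S. C.-K. Chau, and M. Chen. Competitive prediction-aware online algorithms for energy generation scheduling in microgrids. In *Proc. ACM e-Energy*, 2022.

[17] A. Meyerson. The parking permit problem. In *Proc. FOCS*, 2005.

[18] L. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica*, 1982.

## Appendix A: Proof of Lemma 1

Sum the electricity constraints over $S\subseteq V_\lambda$. The sources in $S$ must supply at least $D(S)$, and those priced at most $\lambda$ supply at most $L^\lambda(X\cap S)$. This proves the lower bound.

For attainment, add a source and a sink to $G$. Give each positive net demand an arc to the sink. Give each surplus, each running generator and each grid connection its own arc from the source. Grid arcs have infinite capacity, and surpluses have price zero.

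Keep only the source arcs priced at most $\lambda$. A finite cut whose sink side contains the bus set $S$ must have $S\subseteq V_\lambda$. Its capacity is $\sum_v[a_v]^+-D(S)+L^\lambda(X\cap S)$. Therefore:

$$\text{the demand left unserved by a maximum flow equals the right side of (1).} \tag{6}$$

This holds for arbitrary nonnegative generator capacities.

Now insert the source arcs in order of price. After each insertion, augment along simple paths to a maximum flow. Such augmentations never decrease the flow on a source arc. At the end all demand is served, and by (6) at most $\varphi_{t,\lambda}(X)$ of it comes from sources priced above $\lambda$.

Finally, the cost of any dispatch is the integral over $\lambda$ of the amount taken from sources priced above $\lambda$. ∎

## Appendix B: Proof of Theorem 1

Let $\mathrm{El}^+$ be the part of $\mathrm{El}$ from levels $\lambda\ge c_o$. The remaining part, $\mathrm{El}^0$, does not depend on the schedule. Write $g_{v,k}$ and $y_{v,k}$ for the quantities of Algorithm 1, and $Y$ for its schedule. Put

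$$E_0=\sum_t\int_{c_o}^\infty\sum_v[r_v-N_vL]^+\,d\lambda.$$

The layers $\min\{L,[r_v-(k-1)L]^+\}$ are nonincreasing in $k$. So if $x_v$ generators run at $v$, then $[r_v-Lx_v]^+$ is at most $[r_v-N_vL]^+$ plus the layers of the generators that are off. The upper bound in (3) gives

$$\mathrm{El}^+(Y)\le E_0+\sum_{t,v,k}g_{v,k}(t)\big(1-y_{v,k}(t)\big). \tag{7}$$

Define a comparison schedule $Y'$ by $y'_{v,k}(t)=1$ if and only if $|Z(t)\cap C_v|\ge k$. Its startups and running slots at $v$ are at most those of $Z$ in $C_v$. Each generator lies in at most $d$ of the sets $C_v$, so

$$\mathrm{Com}(Y')\le d\cdot\mathrm{Com}(Z).$$

Next, at every node,

$$\big[r_v-L\min\{N_v,|Z(t)\cap C_v|\}\big]^+=\big[r_v-L|Z(t)\cap C_v|\big]^+.$$

Indeed, at an ample bus $r_v\le N_vL$ by Lemma 2. At a zone or a leaf of the elimination tree, $|Z(t)\cap C_v|\le N_v$. The lower bound in (3) now gives

$$E_0+\sum_{t,v,k}g_{v,k}(t)\big(1-y'_{v,k}(t)\big)\le\mathrm{El}^+(Z).$$

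Apply Lemma 6 below to each generator and use (7):

$$\begin{aligned}\mathrm{Com}(Y)+\mathrm{El}^+(Y)&\le E_0+\Big(2+\frac1d\Big)\Big(d\cdot\mathrm{Com}(Z)+d\cdot\big(\mathrm{El}^+(Z)-E_0\big)\Big)\\&\le(2d+1)\big(\mathrm{Com}(Z)+\mathrm{El}^+(Z)\big).\end{aligned}$$

It remains to account for heat and for levels below $c_o$. Let $J$ be the electricity cost of the offline optimum with every unit price capped at $c_o$. Then $J\ge c_o\sum_{t,i}u_i^*(t)$. By Lemma 1, also $J\ge\mathrm{El}^0$ and

$$\mathrm{OPT}\ge\mathrm{Com}(Z)+\mathrm{El}^+(Z)+J+\mathrm{Gas}^*.$$

The algorithm pays no more than it would by dispatching as in Lemma 1 and buying all heat. By (2), its cost is at most

$$(2d+1)\big(\mathrm{Com}(Z)+\mathrm{El}^+(Z)\big)+2J+\mathrm{Gas}^*\le(2d+1)\,\mathrm{OPT}.$$

If $c_m=0$, the factor $2+1/d$ becomes $1+1/d$. The same computation gives $d+1$, since $d+1\ge2$. ∎

**Lemma 6.** *Let $y$ be the schedule of one generator in Algorithm 1, and let $y'$ be any on/off schedule with $y'(0)=0$. Then*

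$$\mathrm{Com}(y)+\sum_tg(t)(1-y(t))\le\Big(2+\frac1d\Big)\Big(\mathrm{Com}(y')+d\sum_tg(t)(1-y'(t))\Big).$$

*If $c_m=0$, the factor is $1+1/d$.*

*Proof.* Put $\xi(t)=d\cdot g(t)-[\Delta(t-1)+d\cdot g(t)-c_m]^+$ and $\Xi=\sum_t\xi(t)$. Then $0\le\xi(t)\le d\cdot g(t)$, and

$$\Delta(t)=\max\{-\beta,\ \Delta(t-1)+\xi(t)-c_m\}. \tag{8}$$

Since $\Delta\in[-\beta,0]$, the sum of $\xi$ over any $n$ consecutive slots is at most $\beta+nc_m$. Apply this to each maximal run of $y'$, and use $\xi\le d\cdot g$ on the other slots. This gives

$$\Xi\le\mathrm{Com}(y')+d\sum_tg(t)(1-y'(t)).$$

If $y(t)=0$, then $\Delta(t)<0$, so $\xi(t)=d\cdot g(t)$. Hence $\sum_tg(t)(1-y(t))\le\Xi/d$.

Consider a maximal run $[t_1,t_2]$ of $y$. Let $t_0\geq 0$ be the last time before $t_1$ with $\Delta(t_0)=-\beta$. On $(t_0,t_2]$ we have $\Delta>-\beta$, so (8) gives $\Delta(t)-\Delta(t-1)=\xi(t)-c_m$ there.

Since $\Delta(t_1)=0$, the sum of $\xi$ over $(t_0,t_2]$ is at least $\beta$. Since $\Delta(t_2)\ge-\beta$, it is also at least $c_m(t_2-t_0)$. The intervals $(t_0,t_2]$ of different runs are disjoint. So the startup cost and the sunk cost of $y$ are each at most $\Xi$. Adding the three bounds proves the lemma. ∎

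**Proof of Lemma 2.** The cut function is submodular, so $D$ is supermodular. If $S,S'$ attain $\rho(A),\rho(A')$, then

$$\rho(A)+\rho(A')\le D(S\cup S')+D(S\cap S')\le\rho(A\cup A')+\rho(A\cap A').$$

Thus $\rho$ is supermodular. It is also monotone, and additive over disjoint sets with no line between them.

It follows that $r_v=\rho(C_v)-\rho(C_v\setminus v)\ge0$. For a bus $v\in S$ we have $D(S)-D(S\setminus\{v\})\le a_v+\kappa(\partial\{v\})$. This gives the stated bound on $r_v$.

*Upper bound in (3).* List the nodes in post-order, and let $P_k$ be the union of the first $k$. If $v$ is the $k$-th node, no line joins $C_v$ to $P_k\setminus C_v$. Hence $r_v=\rho(P_k)-\rho(P_{k-1})$.

For $S\subseteq V_\lambda$, supermodularity and monotonicity give

$$\rho(S\cap P_k)-\rho(S\cap P_{k-1})\le r_v.$$

The left side is zero if $S$ misses node $v$. Summing over $k$ shows that $D(S)\le\rho(S)\le\sum_{v\text{ meets }S}r_v$. Subtracting $L|X\cap S|=\sum_{v\text{ meets }S}Lx_v$ proves the bound.

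*Lower bound in (3).* Among the nodes with a positive term, let $M$ be the set of topmost ones. For $v\in M$, the lifted demands in its subtree sum to $\rho(C_v)$. So the terms of that subtree sum to at most $\rho(C_v)-L|X\cap C_v|$.

The sets $C_v$, $v\in M$, are disjoint and have no lines between them. If $A$ is their union, the total is at most $\rho(A)-L|X\cap A|\le\varphi(X)$. ∎

## Appendix C: Proof of Theorem 2

For a connected set $S\subseteq V$, define the one-slot input $\mathrm{Req}(S)$ as follows. All prices are $P_{\max}$, and there is no heat demand. Start with zero net demands. For each line $e\in\partial S$, add $\kappa_e$ at its inner end and $-\kappa_e$ at its outer end. Finally, add $\ell$ at one bus of $S$.

The surpluses can serve the matching demands by saturating $\partial S$, which leaves all lines inside $S$ free. Also $D(S)=\ell$. Hence:

- any one running generator in $S$ can serve the request with output $\ell$;
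- if no generator in $S$ runs, purchasing $\ell$ units is necessary and sufficient.

For $A\subseteq K$ connected in $H$, let $S(A)$ be $A$ together with its adjacent load zones. This set is connected in $G$, and $S(A)\cap K=A$.

Start with $A_1=K$. In stage $k$, repeat $\mathrm{Req}(S(A_k))$ until the algorithm runs a generator at some $v_k\in A_k$. If $k=d$, stop. Otherwise let $A_{k+1}$ be a component of $H[A_k]-v_k$ of largest treedepth. Deleting a vertex lowers treedepth by at most one. So $\mathrm{td}(H[A_k])\ge d-k+1$, and all stages are well defined.

Put $\pi=\ell P_{\max}$. Suppose the process ends after $n$ slots, and let $x=n\pi$. The buses $v_k$ are distinct, so the algorithm pays at least $(n-d)\pi+d\beta$.

Offline, one can always buy, or run one generator at $v_d$, which lies in every $A_k$. The ratio is therefore at least

$$\frac{x+d(\beta-\pi)}{\min\{x,\ \beta+\alpha x\}}.$$

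For $x\le\beta/(1-\alpha)$, this is at least $1+d(1-\alpha)(1-\pi/\beta)$. For larger $x$, it moves monotonically from that value toward $1/\alpha$.

If some stage never ends, stop after $n$ slots. The ratio is at least $(n-d)\pi/(\beta+\alpha n\pi)$, which tends to $1/\alpha$. ∎

## Appendix D: Proof of Theorem 3

Fix the input. Steps (a), (d) and (e) use neither $X$ nor the thresholds. So the scores, the weights and all values of $\psi$ and $\tau$ are deterministic. Let $\Pi=\sum\tau\psi$, summed over all iterations.

A score increases only if $m_i>0$, and thus only if $i$ is not heavy. In that case $\omega_i<\max\{2/N,2/\chi\}\le1$. An update at most doubles it. Therefore

$$1/N\le\omega_i<2\quad\text{at all times.} \tag{9}$$

Every iteration except the last of its band doubles some score. By (9), this happens at most $N\log_2(2N)$ times per slot. By (6), an iteration needs $O(N^2)$ maximum flows. This proves the claim about computation.

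**Step 1: Bounding $\Pi$.** Consider an iteration with $\psi>0$ in slot $t$, and note that $D_F(S)\ge\psi$. We claim that

$$\sum_{i\in Z(t)}\nu_i\ \ge\ 1-\frac{\varphi(Z(t))}{D_F(S)}\ \ge\ 1-\frac{\varphi(Z(t))}{\psi}.$$

This is immediate if some $i\in Z(t)$ has $\nu_i=1$. Otherwise it follows from Lemma 3. Multiply by $\tau\psi$ and use $x\le\log_2(1+x)$ on $[0,1]$:

$$\tau\psi\le\tau\,\varphi(Z(t))+\sum_{i\in Z(t)}B_i\log_2\frac{\omega_i^{\rm new}}{\omega_i^{\rm old}}.$$

The first terms sum to at most $\mathrm{El}(Z)$. By (9), each lease in which $Z$ runs generator $i$ contributes at most $B_i\log_2(2N)$ to the second terms.

If $W_i$ is finite, then $B_i\le2W_ic_{m,i}$ and $B_i\le3\beta_i+c_{m,i}$. A run of $n$ slots meets at most $2+(n-1)/W_i$ leases. Their prices sum to at most $6\beta_i+2nc_{m,i}$. If $W_i=\infty$, there is a single lease, of price $\beta_i$. With (2), we obtain

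$$\Pi\le\mathrm{El}(Z)+6\log_2(2N)\,\mathrm{Com}(Z)\le6\log_2(2N)\,\mathrm{OPT}. \tag{10}$$

**Step 2: Electricity cost.** We claim that $\varphi^\varepsilon(X)\le2\psi$ after step (c). Otherwise its test held throughout, so $X$ contains the set $F_0$ of all active generators. But all weights outside $F_0$ vanish, so

$$\varphi^\varepsilon(X)\le\varphi(F_0)=\psi(F_0,w)\le\psi,$$

a contradiction.

The set $X$ only grows during the rest of the slot, and the values of $\tau$ in a band sum to its width. By Lemma 1, all electricity demand can be served at total cost at most $2\Pi$.

**Step 3: Total weight.** In step (d) we have $\sum_i\nu_iw_i\le\sum_{i\in S}m_iw_i/D_F(S)\le1$. Also $\omega_i\le2w_i+2/N$ and $\nu_i\le1$. So the update raises $\sum_iB_i\omega_i$ by

$$\tau\psi\sum_i\nu_i\omega_i\le4\tau\psi.$$

For a lease, let $\bar\omega$ and $\bar w$ be the final score and weight, and let $B$ be its price. If $\bar w>0$, then $\bar\omega\ge2/N$. Hence $\bar w\le2(\bar\omega-1/N)$ in all cases, and

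$$\sum_{\rm leases}B\,\bar w\le8\Pi. \tag{11}$$

**Step 4: Probability of using a lease.** Fix a lease of generator $j$. If $\bar w=0$, it is never used. Otherwise $\bar w\ge2/N$. Step (b) adds $j$ with probability at most $\chi\bar w$.

Suppose step (c) adds $j$ in some iteration. Its test then held at all earlier points of that loop. So, when $j$ is tested, $X$ contains $F_j$ and all sampled generators.

Let $I$ be the set of eligible, active, non-heavy generators with index at most $j$. This is the set in Lemma 4 for $F=F_j$. Let $u$ be the smooth vector given by that lemma, and let $R$ be the sampled members of $I$. If (5) held, then

$$\varphi^\varepsilon(X)\le\max_{S\subseteq V_\lambda}\big[D_{F_j}(S)-\varepsilon\kappa(\partial S)-L(R\cap S)\big]\le\max_{S\subseteq V_\lambda}\big[D_{F_j}(S)-u(S)\big]\le2\psi,$$

and $j$ would not be added. So (5) fails for this set $I$ and these weights.

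The set $I$ and its weights are determined by $(w_1,\dots,w_j)$ and the eligible set. The lease of $j$ lies inside a single lease of each $i\le j$. During it, $\theta_1,\dots,\theta_j$ are fixed and $w_1,\dots,w_j$ only increase.

By (9), the vector $(w_1,\dots,w_j)$ takes at most $1+N\log_2(2N)\le N^3$ values during the lease, and these values are deterministic. There are at most $N$ nonempty eligible sets. By Lemma 5 and a union bound, step (c) adds $j$ with probability at most $N^4\cdot N^{-5}\le\bar w$.

**Step 5: Conclusion.** By Step 4 and (11), the expected startup and sunk cost is at most $8(\chi+1)\Pi$. Electricity costs at most $2\Pi$. Buying all heat costs at most OPT by (2). The theorem follows from (10). ∎

**Proof of Lemma 3.** Use the flow network of Appendix A at level $\lambda$. Take a maximum flow for $F$, of value $M$. Augment it along simple paths to a maximum flow for $F\cup Y$. The old source arcs still carry at least $M$ in total.

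Let $x_i$ be the flow on the arc of $i\in Y\setminus F$. Decompose the flow into paths, and delete those that start at other members of $Y\setminus F$. What remains is a flow for $F\cup\{i\}$ of value at least $M+x_i$. By (6), $x_i\le m_i$.

So lowering the capacity of each $i\in Y\setminus F$ to $m_i$ does not change the maximum flow value. Applying (6) with the lowered capacities gives

$$\varphi(Y)\ge\varphi(F\cup Y)\ge D_F(S)-m(Y\cap S).\qquad∎$$

**Proof of Lemma 4.** Put $\hat u_i=w_im_i$, which vanishes outside $I$, and write $\psi=\psi(F,w)$. Take a maximum flow in which $F$ runs and each $i\in I$ has capacity $\hat u_i$. Let $\pi_v$ be the unserved demand at $v$. By (6), $\pi(V)=\psi$. Summing the flow balance over a set gives

$$D_F(S)\le\hat u(S)+\pi(S)\qquad(S\subseteq V_\lambda).$$

Let $S^*$ attain $\varphi(F)$, and let $Q\subseteq V$ contain $b(i)$. Then $\varphi(F\cup\{i\})\ge D_F(S^*\setminus Q)$. The lines between $S^*\cap Q$ and $S^*\setminus Q$ belong to $\partial Q$. Hence

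$$m_i\le D_F(S^*)-D_F(S^*\setminus Q)\le D_F(S^*\cap Q)+2\kappa(\partial Q)\le\hat u(Q)+\pi(Q)+2\kappa(\partial Q). \tag{12}$$

Choose $U\subseteq V$ maximizing $\pi(U)-\hat u(U)-2\kappa(\partial U)$. Let $u_i=\hat u_i$ if $b(i)\notin U$, and $u_i=0$ otherwise. Comparing $U$ with the empty set gives $\hat u(U)\le\pi(U)\le\psi$. Therefore $D_F(S)-u(S)\le2\psi$ for all $S\subseteq V_\lambda$.

It remains to check smoothness. Clearly $u_i\le w_iL_i$, and the second condition is trivial if $b(i)\in U$. So let $b(i)\in Q'=Q\setminus U$. Comparing $U$ with $U\cup Q$ gives

$$\pi(Q')\le\hat u(Q')+2\kappa(\partial(U\cup Q))-2\kappa(\partial U).$$

We also have

$$\kappa(\partial(U\cup Q))+\kappa(\partial Q')\le\kappa(\partial U)+2\kappa(\partial Q).$$

Indeed, a line of $\partial Q$ is counted at most twice on the left. Any other line is counted once if it lies in $\partial U$, and not at all otherwise.

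Apply (12) to $Q'$, and use these two inequalities with $\hat u(Q')=u(Q)$. This gives $m_i\le2u(Q)+4\kappa(\partial Q)$. Multiplying by $w_i$ proves smoothness. ∎

**Proof of Lemma 5.** The right sides in Definition 2 are nondecreasing in $u$. So the coordinatewise supremum of all smooth vectors is itself smooth. Call it $u$. It does not depend on $R$, and it suffices to prove (5) for this vector. Put $z_i=u_i/w_i\le L_i$.

Add a root $o$ to $G$. For each $i\in I$, join $o$ to $b(i)$ by an edge of capacity $u_i$. The cut around $S\subseteq V$ now has capacity

$$\Lambda(S)=u(S)+\kappa(\partial S).$$

By smoothness, every cut separating $b(i)$ from $o$ has capacity at least $z_i/4$.

We use the following theorem of Bang-Jensen, Frank and Jackson [5].

> *Suppose every non-root vertex of a directed multigraph has in-degree at least its out-degree. Then there are arc-disjoint out-trees from the root, not necessarily spanning, such that each non-root vertex $v$ lies in as many of them as the maximum number of arc-disjoint paths from the root to $v$.*

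*Constructing lists.* Suppose first that all capacities are rational. Replace each edge by two opposite arcs of the same capacity, scale to integers, and apply the theorem. After scaling back, we have weighted trees containing $o$. They load each edge to at most twice its capacity, and they cover each $b(i)$ with weight at least $z_i/4$.

Splitting trees into copies if needed, assign each $i\in I$ to trees containing $b(i)$ of total weight exactly $z_i/4$. For each tree, list its assigned generators in the order in which a depth-first tour from $o$ first visits their buses. Let $\gamma_A$ be the weight of list $A$.

Let $\mathrm{runs}_A(S)$ be the number of maximal contiguous parts of $A$ located in $S$. Each such part requires a separate entry of the tour into $S$. The tour enters $S$ once for each tree edge crossing the cut. Therefore

$$\sum_{A\ni i}\gamma_A=\frac{z_i}4\quad(i\in I),\qquad\sum_A\gamma_A\,\mathrm{runs}_A(S)\le2\Lambda(S)\quad(S\subseteq V). \tag{13}$$

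For real capacities, approximate from above by rationals and pass to a limit. This is possible because there are finitely many nonempty lists and their weights are bounded.

*Reducing the number of lists.* Put $o$ at the head of each list, and record its ordered consecutive pairs as a 0/1 vector. There are at most $N^2$ possible pairs. Membership of $i$ counts the pairs ending in $i$. The number $\mathrm{runs}_A(S)$ counts the pairs going from outside $S$ to inside $S$.

Both are linear in the recorded vector. By Carathéodory's theorem for cones, (13) can be achieved with at most $N^2$ lists. Fix such lists. They have at most $N^4$ contiguous parts in total.

*Sampling.* For any fixed $J\subseteq I$,

$$\mathbb E\,e^{-|R\cap J|}\le e^{-(1-1/e)\chi w(J)}\le e^{-\chi w(J)/2}.$$

By Markov's inequality, the bound

$$w(J)\le\frac2\chi\big(|R\cap J|+9\ln N\big) \tag{14}$$

fails with probability at most $N^{-9}$. So with probability at least $1-N^{-5}$, it holds for all contiguous parts of all lists.

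In that event, fix any $S\subseteq V$. Sum (14) over the runs of each list in $S$, multiply by $\gamma_A$, and sum over the lists. By (13) and $z_i\le L_i$,

$$\frac{u(S)}4\le\frac2\chi\Big(\frac{L(R\cap S)}4+18\,\Lambda(S)\ln N\Big).$$

Since $144\ln N/\chi=\varepsilon/2$, this says

$$u(S)\le\frac2\chi L(R\cap S)+\frac\varepsilon2\big(u(S)+\kappa(\partial S)\big).$$

As $\varepsilon\le1$ and $\chi\ge4$, inequality (5) follows. ∎

## Appendix E: Proof of Theorem 4

In all constructions there is no heat demand, all prices equal $P_{\max}$, and $c_{m,i}=c_{o,i}=\eta_i=0$ unless stated otherwise.

**Part (a).** Let $k=\lfloor\log_2N\rfloor$. Take a complete binary tree with levels $0,\dots,k$. Place all generators at leaves, at least one per leaf. The line above a level-$j$ bus has rating $4^j$. Put $L=4^{k+1}$ and $\beta=P_{\max}=1$.

Choose a uniformly random root-to-leaf path. For $j=0,\dots,k$, issue one slot with demand $4^{j+1}$ at its level-$j$ bus and zero elsewhere. One generator at the final leaf serves every slot, so $\mathrm{OPT}\le1$.

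If no generator runs in the current subtree, the algorithm buys at least $4^{j+1}-2\cdot4^j\ge2$ units. Starting a generator there is cheaper. So we may assume that the algorithm always has one running there and never switches any off.

Let $n_j\ge1$ be the expected number of running generators in the current subtree after step $j$. In expectation, half of them lie in the next subtree. Hence the expected number of startups is at least

$$n_0+\sum_{j=1}^k\Big(n_j-\frac{n_{j-1}}2\Big)=n_k+\frac12\sum_{j<k}n_j\ge1+\frac k2.$$

Some fixed path therefore forces at least this expected cost.

**Part (b).** In online set cover, elements arrive one at a time, and each must be covered on arrival by irrevocably purchased sets. Doron-Arad and Naor [7] show that with $m$ sets, every randomized algorithm has competitive ratio $\widetilde\Omega(\sqrt m)$.

We may assume $\varepsilon\le1/2$. Let $m=\min\{N,\lfloor1/(2\varepsilon)\rfloor\}$, with $m=N$ if $\varepsilon=0$. Take a star with $m$ leaves and unit ratings. Leaf $i$ has a unit-capacity generator whose startup cost is the cost of set $i$. Let $P_{\max}$ be twice the largest set cost. Any remaining generators have incremental cost $P_{\max}$, so they are no better than the grid.

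For an element contained in the sets indexed by $A$, issue $\mathrm{Req}(A\cup\{\text{center}\})$ from Appendix C with $\ell=1$. Any running generator in $A$ serves it at no dispatch cost. So OPT is at most the cost of an optimal cover.

If no generator in $A$ runs, the online algorithm pays $P_{\max}$ for at least $1-\varepsilon m\ge1/2$ units. This is at least the cost of any set.

Now buy set $i$ when generator $i$ is first started. If an element remains uncovered, buy any set containing it. This online set cover algorithm costs no more than the scheduling algorithm, and the bound follows.

**Part (c).** Under the DC equations, the flow on a line is its susceptance times the difference of the phase angles $\vartheta$ at its ends. Let $m=N$, $M=4m-1$ and $\delta=1/(16m)$.

Take $m$ triangles $(o,v_i,v_i')$ sharing the bus $o$, with the following lines.

| Line | Susceptance | Rating |
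|---|---|---|
| $ov_i$ | $1$ | $M$ |
| $ov_i'$ | $M$ | $M$ |
| $v_iv_i'$ | $1$ | $\delta$ |

Generator $i$ is at $v_i$ and has unit capacity. Startup costs and $P_{\max}$ are as in part (b).

For an element with index set $A$, put demand 1 at each $v_i$ with $i\in A$, and a surplus of $(M+1)(|A|-1)$ at $o$. All other net demands are zero.

If some generator in $A$ runs, it serves its own bus. Each other triangle in $A$ draws $M+1$ units from $o$ with $\vartheta_{v_i}=\vartheta_{v_i'}$, and discards $M$ of them at $v_i'$, as the balance inequality allows. So the dispatch cost is zero without headroom.

Now suppose no generator in $A$ runs, and let $q$ be the total purchase. With headroom at most 1, we have $|\vartheta_{v_i}-\vartheta_{v_i'}|\le2\delta$. For $i\in A$, the balance at $v_i$ gives $\vartheta_o-\vartheta_{v_i}\ge1-q_{v_i}-2\delta$. So this triangle draws at least $(M+1)(1-q_{v_i}-4\delta)$ from $o$.

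The other triangles supply at most their generation and purchases, and total generation is at most $m$. The balance at $o$ therefore yields

$$(M+1)(1-4\delta m)\le(M+1)q+m.$$

Hence $q\ge1/2$, and the reduction of part (b) applies with $m=N$. ∎
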